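# Locally Private Identity and Independence Testing at a Given Significance and Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identity and independence testing over $T$ types under $\epsilon$-local differential privacy, $\epsilon\le1$, with distance parameter $\alpha$, significance level $\delta$ and power $1-\beta$. At constant error, sequential interaction is known to give no advantage over public coins. We show that it does give one at small significance levels. The sample complexity of interactive identity testing is
$$\Theta\left(\frac{T\log(1/\beta)+T\sqrt{\log(1/\delta)}+\log(1/\delta)}{\alpha^2\epsilon^2}\right),$$
whereas every non-interactive tester needs $\Omega(T\log(1/\delta)/(\alpha^2\epsilon^2))$ users. For $\delta\ge e^{-T}$, we prove the same tight bound for testing independence of any number of features of any sizes. We also determine the private-coin and public-coin complexity of that problem for all $\delta$ and $\beta$. Finally, for a fixed number of features and fixed power, we determine the interactive complexity of independence testing for every $\delta$. It contains an extra term, which makes independence strictly harder than identity when $\delta$ is very small.

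## 1 Introduction

In the local model of differential privacy, each user randomizes her own datum before releasing it. No curator has to be trusted, but statistical tasks need many more samples. Sheffet [She18] gave sample complexity bounds in this model for two basic tests: whether the data follow a given distribution, and whether their features are independent.

That work, and most of what followed, fixes both error probabilities at a constant and reduces them by repetition. A statistician treats the two errors differently. Moderate power is usually enough, while the significance level may have to be tiny, for instance to correct for many simultaneous tests. This paper determines what each of the two guarantees costs.

### 1.1 Background: Three Kinds of Signaling Schemes

Each of $n$ users holds a type, drawn independently from an unknown distribution $p$ on a set $\mathcal X$ of size $T\ge2$. Users release discrete signals, and the tester sees only the transcript of these signals.

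- In a *private-coin* scheme, each user applies a randomizer that was fixed in advance.
- In a *public-coin* scheme, the randomizers may depend on a shared random seed.
- In an *interactive* scheme, the seed and the earlier signals determine who speaks next and what she is asked. A user may speak any finite number of times.

The first two kinds are *non-interactive*. The mechanisms analyzed in [She18] can all be run with private coins, since a user can draw her random map herself and publish it. In our interactive testers, each user speaks once and sends one bit.

### 1.2 Our Contribution and Organization

Write $L_0=\ln(1/\delta)$, $L_1=\ln(1/\beta)$ and $L=\max\{L_0,L_1\}$. For independence testing there are $d$ features, of sizes $T_1\ge\dots\ge T_d\ge2$, and $T=\prod_jT_j$. Each entry below is to be multiplied by $1/(\alpha^2\epsilon^2)$. The last column is tight up to absolute constants, which in particular do not depend on $d$.

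| Problem and scheme | Best earlier upper bound | This paper |
|---|---|---|
| Identity, interactive | $TL$ | $TL_1+T\sqrt{L_0}+L_0$ |
| Independence, interactive | $TL$, on $[k]\times[k]$ | $TL_1+T\sqrt{L_0}$, for $L_0\le T$ |
| Independence, public-coin | $TL$, on $[k]\times[k]$ | $TL$ |
| Independence, private-coin | $T^{3/2}L$, on $[k]\times[k]$ | $T^{3/2}\sqrt L+TL$ |

The middle column is from [ACFST21]. For general $d$, the best earlier bound we know of is $T(T+d^2\sum_jT_j)L$, from [She18].

Section 3 treats non-interactive schemes and proves the last two rows (Theorem 4). Section 4 contains the main results, the first two rows (Theorems 6 and 7). At fixed power and $L_0\le T$, they beat every non-interactive tester by a factor of order $\sqrt{\log(1/\delta)}$.

The gain arises as follows. Let $s\approx n\epsilon^2\alpha^2/T$. A first group of users is too small to learn $p$. It nevertheless yields a bounded query whose mean is off by about $\alpha\sqrt{s/T}$ under the alternative. A fresh group then sees a shift of $s$ standard deviations, which gives a significance level of $e^{-\Omega(s^2)}$.

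Section 4.2 removes the condition $L_0\le T$ for fixed $d$ and $\beta$. The complexity of independence testing then gains the additive term $\sqrt{T_2}\,L_0/(\alpha\epsilon^2)$ (Theorem 8). We do not obtain a tight bound for interactive independence testing when $L_0>T$ and, at the same time, $d$ or $1/\beta$ grows.

### 1.3 Related Work

Sheffet [She18] showed that randomized response needs $\Theta(T^{2.5}/(\alpha\epsilon)^2)$ users for identity testing, and that $O(T^2/(\alpha\epsilon)^2)$ suffice with the mechanism of Bassily et al. [BNST17]. Gaboardi and Rogers [GR18] studied locally private $\chi^2$-tests asymptotically. Acharya et al. [ACFT19, ACT20, ACFST21] found the optimal dependence on $T$ at constant error, for identity and for independence on $[k]\times[k]$. It is $T^{3/2}$ with private coins and $T$ with public coins. Amin et al. [AJM20], Berrett and Butucea [BB20] and Acharya et al. [ACLST22] proved that sequential interaction does not improve the latter rate at constant error. For high-probability testing without privacy, see Diakonikolas et al. [DGPP18, DGKPP21].

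The closest work is [BB20], which builds on Butucea et al. [BRS23]. Its interactive tester estimates the deviation from the null, clips the estimate, and uses the result as a query. Our identity tester has the same design. Their guarantee is polynomial in the inverse of the total error. What we add is an exponential analysis that separates the two errors, matching lower bounds, and the extension to a composite null. For that extension we estimate a bilinear form by correcting a rough first estimate, an idea used by Ghazi et al. [GKKMS23] for pairwise statistics. Other borrowed ideas are credited where they appear.

## 2 Preliminaries, Notation and Background

**Notation.** We write $e_x$ for a standard basis vector and $u$ for the uniform distribution. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\epsilon,\alpha\in(0,1]$ and $\delta,\beta\in(0,1/3]$. We put $\gamma=\frac{e^\epsilon-1}{e^\epsilon+1}\in[\epsilon/3,\epsilon/2]$. A group of $n$ users has *effective size* $N=n\gamma^2$.

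**Distances and norms.** The norm $\|\cdot\|$ is Euclidean. Norms and inner products of matrices are entrywise, and $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. If $p$ is a distribution on $A\times B$ with marginals $p_A,p_B$, the triangle inequality gives
$$d_{\rm TV}(p,q_A\otimes q_B)\ge\tfrac13d_{\rm TV}(p,p_A\otimes p_B)\quad\text{for all distributions }q_A,q_B.\tag{1}$$

**Differential privacy.** A scheme is $\epsilon$-private if, for every value of the seed, changing one user's type changes the probability of each transcript by a factor of at most $e^\epsilon$. All schemes below are $\epsilon$-private. We include the seed in the transcript $\tau$, and write $P_p$ for the law of $\tau$ when the types are drawn from $p$.

**Hypothesis testing.** A tester must reject each null distribution with probability at most $\delta$. It must accept with probability at most $\beta$ when $p$ is $\alpha$-far in $d_{\rm TV}$ from every null distribution. For *identity*, the null is one known distribution $p_0$. For *independence*, it is the set of product distributions on $d\ge2$ features. Upper bounds hold for every $p_0$ and every $\alpha$. Lower bounds, including those implicit in $\Theta(\cdot)$, take $p_0=u$ and assume that $\alpha$ is below an absolute constant.

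If a test gives some answer with probability at least $2/3$ under $P$ and at most $e^{-\ell}\le1/3$ under $Q$, data processing gives ${\rm KL}(P\|Q)\ge\frac23\ell-0.637\ge\ell/12$. Hence every tester satisfies, for null $q$ and $\alpha$-far $p$,
$${\rm KL}(P_p\|P_q)\ge L_0/12,\qquad{\rm KL}(P_q\|P_p)\ge L_1/12.\tag{2}$$

**Miscellaneous.** We use the Hoeffding, McDiarmid and Paley–Zygmund inequalities, and basic properties of subgaussian variables [Ver18]. For a uniform sign vector $\sigma$ and a unit vector $w$, the sum $X=\langle w,\sigma\rangle$ satisfies $\mathrm E|X|\ge1/\sqrt3$, $\mathrm EX^4\le3$ and $\mathrm Ee^{X^2/4}\le\sqrt2$. We also need four classical results.

- *Donsker–Varadhan:* $\mathrm E_Pf\le{\rm KL}(P\|Q)+\ln\mathrm E_Qe^f$.
- *Šidák* [Šid67]: a centered Gaussian vector $\zeta$ satisfies $\Pr[\|\zeta\|_\infty\le1]\ge\prod_j\Pr[|\zeta(j)|\le1]$.
- *Anderson* [And55]: translating a symmetric convex set does not increase its measure under a centered Gaussian.
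- *The two-constants theorem* [Ran95, §4.3], applied to the disc $|t|<2$ slit along $[\frac12,1]$: there is an absolute $\omega\in(0,1)$ such that every polynomial $f$ satisfies $|f(0)|\le(\max_{[1/2,1]}|f|)^\omega(\max_{|t|=2}|f|)^{1-\omega}$.

## 3 Non-Interactive Signaling Schemes

We begin with two general tools. The first is a known way of estimating the mean of a function $F:\mathcal X\to\mathbb R^D$ [BNST17, DJW18, BBNS19]. User $i$, of type $x_i$, is assigned an independent random vector $r_i$ and sends a sign $y_i$.

- **(a)** If $\|F(x)\|_1\le1$ for all $x$, take $r_i$ uniform in $\{\pm1\}^D$, give $y_i$ the mean $\gamma\langle r_i,F(x_i)\rangle$, and set $\theta=\frac1{n\gamma}\sum_iy_ir_i$.
- **(b)** If $\|F(x)\|\le1$ for all $x$, take $r_i$ standard Gaussian, give $y_i$ the mean $\gamma\|F(x_i)\|\,{\rm sign}\langle r_i,F(x_i)\rangle$, and set $\theta=\frac{\sqrt{\pi/2}}{n\gamma}\sum_iy_ir_i$.

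Both mechanisms are $\epsilon$-private because $\frac{1+\gamma}{1-\gamma}=e^\epsilon$. Mechanism (a) is private-coin if the user draws $r_i$ and publishes it.

**Lemma 1.** *Let $Z=\theta-\mathrm E_pF$, let $w$ be a fixed vector and let $\ell\ge1$. Each of the bounds*
$$|\langle w,Z\rangle|\le C\|w\|\sqrt{\ell/N},\qquad\|Z\|\le C\sqrt{(D+\ell)/N}$$
*holds with probability at least $1-e^{-\ell}$.*

*Proof.* The estimator is unbiased. In (a) this follows from $\mathrm E\,rr^{\mathsf T}=I$, and in (b) from $\mathrm E[r\,{\rm sign}\langle r,f\rangle]=\sqrt{2/\pi}\,f/\|f\|$. Since $|\langle w,y_ir_i\rangle|=|\langle w,r_i\rangle|$, the independent variables $\langle w,y_ir_i\rangle$ have subgaussian norm $O(\|w\|)$. Centering and summing them gives the first bound. The second follows by a union bound over a $\frac12$-net of the unit sphere with at most $5^D$ points. ∎

The second tool limits what any scheme can reveal, whether or not it is interactive. It rests on the product form of transcript probabilities, as do the lower bounds of [DR19, JMNR19].

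**Lemma 2.** *For every scheme there are vectors $g_i=g_i(\tau)\in[0,2\epsilon]^{\mathcal X}$ such that, for all $p$ and $q$,*
$${\rm KL}(P_p\|P_q)\le\sum_{i=1}^n\mathrm E_{\tau\sim P_p}\langle g_i,p-q\rangle^2.$$
*In a non-interactive scheme, $g_i$ depends only on the seed and the signal of user $i$.*

*Proof.* Fix the seed. The probability of $\tau$ given the types is $\prod_if_i(\tau,x_i)$, where $f_i$ is the probability that the answers of user $i$ agree with $\tau$. For a transcript that can occur, define $g_i$ by
$$1+g_i(x)=f_i(\tau,x)/\min_{x'}f_i(\tau,x').$$
Privacy gives $0\le g_i(x)\le e^\epsilon-1\le2\epsilon$. Moreover,
$$\frac{P_q(\tau)}{P_p(\tau)}=\prod_iR_i,\qquad R_i=\frac{1+\langle g_i,q\rangle}{1+\langle g_i,p\rangle}\ge\frac1e.$$
The measure $R_iP_p$ is the law of the transcript when user $i$ draws from $q$ and all others draw from $p$. So $\mathrm E_{P_p}R_i=1$. For $R\ge1/e$ we have $-\ln R\le1-R+(R-1)^2$. Apply this to each $R_i$, take expectations, and use $|R_i-1|\le|\langle g_i,p-q\rangle|$. Finally, average over the seed. ∎

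### 3.1 Independence Testing under Non-Interactive Mechanisms

**From two features to many.** For a domain $A\times B$, write $a=|A|\ge b=|B|$, $T=ab$ and $\Delta=p-p_A\otimes p_B$. A *pair tester* distinguishes $\Delta=0$ from $\|\Delta\|_1\ge2\alpha$, with errors $\delta$ and $\beta$ respectively.

**Claim 3.** *Suppose that on every two-feature domain there is a pair tester whose sample size is a fixed finite sum of terms $O(T^{k}L_0^{k_0}L_1^{k_1}/(\alpha\epsilon)^2)$, with $k\ge\frac14$ and $0\le k_0\le1$. Then the same bound holds for independence of any number of features, with the same kind of scheme and the same number of rounds.*

*Proof.* Let $p_j$ be the law of feature $j$, and $p_{\le j}$ the law of the first $j$ features. Passing through the distributions $p_{\le j}\otimes p_{j+1}\otimes\dots\otimes p_d$ gives
$$d_{\rm TV}(p,p_1\otimes\dots\otimes p_d)\le\sum_{j=2}^dd_{\rm TV}(p_{\le j},p_{\le j-1}\otimes p_j).$$
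Put $i=d-j+1$ and $w_i=\frac1{i(i+1)}$, so that $\sum_iw_i\le1$. On disjoint sets of users, test the $j$th summand with distance $w_i\alpha$ and errors $w_i\delta$ and $\beta$. Reject if any test rejects. The significance level is at most $\delta$. If $p$ is $\alpha$-far, some summand is at least $w_i\alpha$, so the power is at least $1-\beta$.

Test $j$ has domain size at most $2^{1-i}T$, and $\ln\frac1{w_i\delta}\le2iL_0$. The total cost therefore exceeds the two-feature bound by a factor of at most $\sum_{i\ge1}2^{(1-i)/4}\cdot2i\cdot w_i^{-2}=O(1)$. ∎

**The hard instances.** We use perturbations in the style of Paninski [Pan08].

- For identity, let $m=\lfloor T/2\rfloor$ and $\phi_j=e_{2j-1}-e_{2j}$.
- For independence, view $\mathcal X$ as a table $A\times B$ by separating one feature from the rest. Let $\phi_1,\dots,\phi_m$ be $m=\lfloor a/2\rfloor\lfloor b/2\rfloor$ disjoint copies of the block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

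In both cases $u$ is null and $T/9\le m\le T/2$. For $z\in[-1,1]^m$, let
$$p_z=u+\frac1T\sum_jz(j)\phi_j.$$
Then $p_z$ is $\alpha$-far whenever $\|z\|_1\ge15\alpha m$. For independence this follows from (1), since the marginals of $p_z$ on $A$ and $B$ are uniform. Setting $h_i(j)=\langle g_i,\phi_j\rangle/T$, we have
$$\langle g_i,p_z-u\rangle=\langle h_i,z\rangle,\qquad\|h_i\|_\infty\le4\epsilon/T,\qquad\|h_i\|^2\le8\epsilon^2/T.\tag{3}$$
In lower bounds, $n$ is the total number of users and $S=n\epsilon^2\alpha^2/T$.

**Theorem 4.** *For every $d$, all feature sizes and all $\delta,\beta$, the sample complexity of independence testing is*
$$\Theta\Big(\frac{TL}{\alpha^2\epsilon^2}\Big)\ \text{with public coins},\qquad\Theta\Big(\frac{T^{3/2}\sqrt L+TL}{\alpha^2\epsilon^2}\Big)\ \text{with private coins}.$$

*Proof.* For the upper bounds it suffices, by Claim 3, to give pair testers. Under their alternative, $\|\Delta\|^2\ge4\alpha^2/T$.

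*Public coins.* We use the random product queries of [ACFST21]. For independent uniform sign vectors $\sigma,\sigma'$, the variable $X=\sigma^{\mathsf T}\Delta\sigma'$ has $\mathrm EX^2=\|\Delta\|^2$ and $\mathrm EX^4\le9\|\Delta\|^4$. By Paley–Zygmund, $|X|\ge\|\Delta\|/2$ with probability at least $1/16$. Also
$$X=\mathrm E_p[\sigma(x)\sigma'(y)]-\mathrm E_p[\sigma(x)]\,\mathrm E_p[\sigma'(y)].$$
By Lemma 1, three groups of effective size $O(T/\alpha^2)$ estimate $X$ within $\alpha/(3\sqrt T)$ with probability $0.99$. The estimate exceeds $\alpha/(2\sqrt T)$ in absolute value with probability at most $0.01$ under the null, and at least $0.06$ under the alternative. So $O(L)$ independent trials suffice.

*Private coins.* Let $\ell=L+3$ and $N\ge CT(\sqrt{T\ell}+\ell)/\alpha^2$. Three groups use mechanism (a) to produce estimates $\theta,\theta_A,\theta_B$ of $p,p_A,p_B$, with errors $Z_0,Z_A,Z_B$. The estimate $\hat\Delta=\theta-\theta_A\otimes\theta_B$ has error
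$$Z=Z_0-Z_A\otimes\theta_B-p_A\otimes Z_B.$$
For a fixed matrix $W$,
$$\langle W,Z\rangle=\langle W,Z_0\rangle-\langle W\theta_B,Z_A\rangle-\langle W^{\mathsf T}p_A,Z_B\rangle.$$
Apply Lemma 1 to each group, conditioning on $\theta_B$ for the middle term. Except with probability $6e^{-\ell}$, we get $\|\theta_B\|\le2$, $|\langle W,Z\rangle|\le C\|W\|\sqrt{\ell/N}$ and $\|Z\|\le C\sqrt{(T+\ell)/N}$.

Three more groups produce an independent copy $\hat\Delta'=\Delta+Z'$. Except with probability $12e^{-\ell}\le e^{-L}$,
$$\big|\langle\hat\Delta,\hat\Delta'\rangle-\|\Delta\|^2\big|=\big|\langle\Delta,Z\rangle+\langle\hat\Delta,Z'\rangle\big|\le C\|\Delta\|\sqrt{\frac\ell N}+C\frac{\sqrt{\ell(T+\ell)}}N\le\frac{\|\Delta\|^2}4+\frac{\alpha^2}T.$$
Rejecting when $\langle\hat\Delta,\hat\Delta'\rangle>\alpha^2/T$ is therefore correct.

*Lower bounds.* Let $z=15\alpha\sigma$, with $\sigma$ uniform in $\{\pm1\}^m$. For any scheme, (2), (3) and Lemma 2 give
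$$\frac{L_1}{12}\le\mathrm E_\sigma{\rm KL}(P_u\|P_{p_z})\le\sum_i\mathrm E_{P_u}\mathrm E_\sigma\langle h_i,z\rangle^2\le CS.\tag{4}$$
In a non-interactive scheme, $h_i$ depends only on the seed and one signal. Their joint law under $p_z$ is at most $e$ times their law under $u$. Hence
$$\frac{L_0}{12}\le\mathrm E_\sigma{\rm KL}(P_{p_z}\|P_u)\le e\sum_i\mathrm E_{P_u}\mathrm E_\sigma\langle h_i,z\rangle^2\le CS.\tag{5}$$
So $S=\Omega(L)$. The remaining bound $S=\Omega(\sqrt{TL})$ for private coins is proved in Appendix B. ∎

Inequality (5) holds for the identity instances as well. For both problems, then, a non-interactive tester needs $\Omega(TL_0/(\alpha\epsilon)^2)$ users even at power $2/3$.

## 4 Interactive Signaling Schemes

Interaction lets one group of users choose a query for another. We first show that a group far too small to learn a vector $\Delta$ still finds a bounded query correlated with it, with exponentially small failure probability. The estimate may be slightly biased, which we need for independence testing.

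Let $\psi(y)=\max\{-1,\min\{1,y/4\}\}$. Given the output $\theta\in\mathbb R^T$ of mechanism (a), define its *witness* $v\in[-1,1]^T$ by $v(j)=\psi(\sqrt N\theta(j))$.

**Lemma 5.** *There are absolute constants $\kappa,c,C>0$ with the following property. Let $F:\mathcal X\to\mathbb R^T$ satisfy $\|F(x)\|_1\le1$ for all $x$. Let $\Delta\in\mathbb R^T$ satisfy $\|\Delta\|_1\ge\alpha$ and $\|\mathrm E_pF-\Delta\|\le\kappa\alpha/\sqrt T$. If $s=N\alpha^2/T\ge C$, then with probability at least $1-2e^{-cs}$,*
$$\langle v,\Delta\rangle\ge c\alpha\min\{1,\sqrt{s/T}\}.$$

*Proof.* Put $Y=\sqrt N\theta$ and $t=\sqrt N\Delta$. Then $\|t\|_1\ge\sqrt{sT}$ and $\|\mathrm EY-t\|\le\kappa\sqrt s$. We choose a large constant $K\ge16$ first, and then a small $\kappa\le1/16$.

*Case $s>KT$.* By Lemma 1, with probability at least $1-e^{-s/K}$,
$$\|Y-t\|\le(C\sqrt{2/K}+\kappa)\sqrt s\le\sqrt s/8.$$
On this event $\|Y-t\|_1\le\|t\|_1/8$. We have $y\psi(y)\ge|y|-1$ for all $y$, and $T\le\|t\|_1/4$. Therefore
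$$\langle v,t\rangle\ge\|Y\|_1-T-\|Y-t\|_1\ge\|t\|_1/2,$$
which gives $\langle v,\Delta\rangle\ge\alpha/2$.

*Case $s\le KT$.* We first make the coordinates of $Y$ independent by conditioning. Imagine that user $i$ rounds $F(x_i)$ to a random $U_i\in\{0,\pm e_1,\dots,\pm e_T\}$ with mean $F(x_i)$, and runs mechanism (a) on $U_i$. By linearity, the law of $(r_i,y_i)$ is unchanged. For $w\in\{\pm1\}^T$,
$$\Pr[y_ir_i=w\mid U_i]=2^{-T}(1+\gamma\langle w,U_i\rangle).$$
This is a product law, because $U_i$ has at most one nonzero coordinate. Thus, given $U=(U_1,\dots,U_n)$, the coordinates of $Y=n^{-1/2}\sum_iy_ir_i$ are independent. Each is a normalized sum of independent signs with means in $\{0,\pm\gamma\}$.

Let $\mu=\mathrm E[Y\mid U]=\gamma n^{-1/2}\sum_iU_i$. Then $\mathrm E\|\mu-\mathrm EY\|\le1$. By McDiarmid's inequality, $\|\mu-\mathrm EY\|\le1+\kappa\sqrt s$ except with probability $e^{-\kappa^2s/2}$. Fix such a $U$. For $s\ge\kappa^{-2}$, we obtain $\|\mu-t\|\le3\kappa\sqrt s$.

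Let $H=\sum_j\min\{t(j)^2,|t(j)|\}$. At least half of $\|t\|_1$ lies either on the coordinates with $|t(j)|\le1$ or on the others. Using Cauchy–Schwarz in the first case,
$$H\ge\min\Big\{\frac{\|t\|_1^2}{4T},\frac{\|t\|_1}2\Big\}\ge\frac s{4\sqrt K}.$$
For $\kappa$ small enough, it follows that $3\|\mu-t\|^2\le H/800$. Now apply Proposition 9 (Appendix A) to each coordinate, with $\lambda=1/100$. Independence and Markov's inequality give
$$\Pr\Big[\langle v,t\rangle\le\frac H{400}\ \Big|\ U\Big]\le\exp\Big(\lambda\Big(\frac H{400}-\frac H{200}+3\|\mu-t\|^2\Big)\Big)\le e^{-\lambda H/800}\le e^{-cs}.$$
Outside this event, $\langle v,\Delta\rangle\ge cs/\sqrt N=c\alpha\sqrt{s/T}$. ∎

### 4.1 Hypothesis Testing under Interactive Mechanisms

Each estimate below uses a fresh group of effective size $N$, so the testers are $\epsilon$-private. We keep the notation $s=N\alpha^2/T$.

**Identity Testing.** The tester has two rounds.

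1. Run mechanism (a) on $F(x)=(e_x-p_0)/2$ and compute the witness $v$.
2. Use mechanism (a) to estimate the number $\langle v,p\rangle$. Reject if the estimate exceeds $\langle v,p_0\rangle+C\sqrt{L_0/N}$, with $C$ as in Lemma 1. Otherwise accept.

**Theorem 6.** *For all $\delta$ and $\beta$, the sample complexity of interactive identity testing is*
$$\Theta\Big(\frac{TL_1+T\sqrt{L_0}+L_0}{\alpha^2\epsilon^2}\Big).$$
*It is attained by the two-round tester above. The lower bound also holds for independence testing.*

*Proof.* *Upper bound.* If $p=p_0$, condition on $v$. By Lemma 1, the tester rejects with probability at most $\delta$.

If $p$ is $\alpha$-far, apply Lemma 5 to $\Delta=(p-p_0)/2$. When $s\ge CL_1$, with probability at least $1-\beta/2$,
$$\sqrt N\langle v,p-p_0\rangle\ge c\min\{\alpha\sqrt N,s\}.$$
With probability at least $1-\beta/2$, the second estimate has error at most $C\sqrt{(L_1+1)/N}$. On these two events the tester rejects, provided $\min\{\alpha\sqrt N,s\}$ is a large enough multiple of $\sqrt L$. All requirements hold once $N\ge C(TL_1+T\sqrt{L_0}+L_0)/\alpha^2$.

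*Lower bound.* Take either family of hard instances, with $z=15\alpha\sigma$. Inequality (4) holds for interactive schemes and gives the term $TL_1$. By (3), $|\langle h_i,z\rangle|\le30\alpha\epsilon$. So (2) and Lemma 2 give $L_0\le Cn\alpha^2\epsilon^2$, which is the term $L_0$.

For the middle term we bound how much the transcript reveals about $\sigma$, and deduce that its queries cannot align well with $\sigma$. This is the strategy of [ACLST22]. Draw $\sigma$ uniformly and then $\tau\sim P_{p_z}$. The coordinates of $\sigma$ are independent, so
$$I(\sigma;\tau)\le\sum_jI(\sigma(j);\tau\mid\sigma_{-j}).$$
By convexity, each summand is at most the largest divergence between the transcript laws of two sign vectors that differ in one coordinate. By Lemma 2 and (3), that divergence is at most $n(120\alpha\epsilon/T)^2$. Hence $I(\sigma;\tau)\le CS$.

If $\sigma$ and $\tau$ were independent, (3) would give $\mathrm E\exp\big(T\langle h_i,\sigma\rangle^2/(32\epsilon^2)\big)\le\sqrt2$. Under their true joint law, Donsker–Varadhan therefore gives
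$$\mathrm E\langle h_i,\sigma\rangle^2\le\frac{32\epsilon^2}T\big(I(\sigma;\tau)+1\big).$$
Combining this with (2) and Lemma 2,
$$\frac{L_0}{12}\le\mathrm E_\sigma{\rm KL}(P_{p_z}\|P_u)\le225\alpha^2\sum_i\mathrm E\langle h_i,\sigma\rangle^2\le CS(1+S).$$
Since $L_0>1$, we conclude that $S=\Omega(\sqrt{L_0})$. ∎

**Independence Testing.** Now $\Delta=p-p_A\otimes p_B$ is not linear in $p$. We center each query so that the errors made in estimating the marginals enter only through a product of two of them. Let
$${\rm err}(\ell)=C\big(\sqrt{\ell/N}+\sqrt b\,\ell/N\big)$$
for a large enough constant $C$. The pair tester has four rounds.

1. Estimate $p_A$ and $p_B$ by mechanism (a). Let $q_A,q_B$ be the Euclidean projections of the estimates onto the probability simplices.
2. Run mechanism (a) on $F(x,y)=\frac14(e_x-q_A)\otimes(e_y-q_B)$ and compute the witness $v\in[-1,1]^{A\times B}$.
3. Run mechanism (b) on $v(x,\cdot)/\sqrt b$ and rescale, to obtain an estimate $\hat f$ of $f=v^{\mathsf T}p_A$. If $\|\hat f\|_\infty>2$, stop and accept.
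4. Let $w(x,y)=v(x,y)-(vq_B)(x)-\hat f(y)+\langle\hat f,q_B\rangle$, so that $|w|\le6$. Estimate $\mathrm E_pw$ by running mechanism (a) on $w/6$. Reject if the estimate exceeds ${\rm err}(L_0)$. Otherwise accept.

**Theorem 7.** *For every $d$, all feature sizes, every $\beta$ and every $\delta\ge e^{-T}$, the sample complexity of interactive independence testing is*
$$\Theta\Big(\frac{TL_1+T\sqrt{L_0}}{\alpha^2\epsilon^2}\Big).$$
*It is attained in four rounds.*

*Proof.* The lower bound is part of Theorem 6. We analyze the pair tester for arbitrary $\delta$, assuming $s\ge CL_1$. In particular $N\ge T\ge b^2$.

*The final estimate.* Expanding the definition of $w$ gives
$$\mathrm E_pw=\langle v,\Delta\rangle-\langle\hat f-f,\;p_B-q_B\rangle.$$
Projection does not increase the distance to $p_B$, so Lemma 1 bounds $\|p_B-q_B\|$. Given the first two rounds, Lemma 1 also applies to $\hat f-f$ in the fixed direction $p_B-q_B$. For $\ell\ge1$, except with probability $2e^{-\ell}$,
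$$|\langle\hat f-f,p_B-q_B\rangle|\le C\sqrt{\frac{b\ell}N}\sqrt{\frac{b+\ell}N}\le C\Big(\sqrt{\frac\ell N}+\frac{\sqrt b\,\ell}N\Big).$$
Round 4 adds an error of at most $C\sqrt{\ell/N}$, except with probability $e^{-\ell}$. Replace $\ell$ by $\ell+2$ and adjust the constant. Then, for every $p$, the probability of reaching round 4 and missing $\langle v,\Delta\rangle$ by more than ${\rm err}(\ell)$ is at most $e^{-\ell}$. Under the null $\Delta=0$, so the significance level is at most $\delta$.

*The witness.* Suppose $\|\Delta\|_1\ge2\alpha$. In round 2,
$$4\,\mathrm E_pF=\Delta+(p_A-q_A)\otimes(p_B-q_B).$$
Let $c'$ be a small constant. By Lemma 1, except with probability $2e^{-c's}$, the last term has norm at most
$$C\frac{\sqrt{(a+c's)(b+c's)}}N\le C\Big(\frac1s+c'\Big)\frac{\alpha^2}{\sqrt T}\le\frac{\kappa\alpha}{\sqrt T}.$$
Lemma 5 now applies to $\Delta/4$, with $\alpha/2$ in place of $\alpha$. So $\langle v,\Delta\rangle\ge c\alpha\min\{1,\sqrt{s/T}\}$, except with total probability $4e^{-cs}$.

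*Stopping.* We have $\|f\|_\infty\le1$. By Lemma 1 and a union bound, the tester stops in round 3 with probability at most $be^{-cN/b}\le ae^{-cas}$. For $s\ge C$, this is at most $e^{-cs/2}$.

*Sample size.* The power is therefore at least $1-\beta$ once $s\ge CL_1$ and
$$c\min\{\alpha,\ \alpha^2\sqrt N/T\}>{\rm err}(L_0)+{\rm err}(L_1+1).$$
Compare each of the two terms of ${\rm err}$ with each term of the minimum. The four conditions involving $L_1$ follow from $s\ge CL_1$. With the four involving $L_0$, we find that it suffices to take
$$N=O\bigg(\frac{TL_1+T\sqrt{L_0}+L_0}{\alpha^2}+\frac{\sqrt b\,L_0}\alpha+\Big(\frac{T\sqrt b\,L_0}{\alpha^2}\Big)^{2/3}\bigg).\tag{6}$$
Since $b\le\sqrt T$, this is
$$O\big((TL_1+T\sqrt{L_0}+T^{1/4}L_0+T^{5/6}L_0^{2/3})/\alpha^2\big).$$
Claim 3 extends the latter bound to $d$ features. When $L_0\le T$, its last two terms are at most $T\sqrt{L_0}/\alpha^2$. ∎

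### 4.2 Independence Testing at Very Small Significance Levels

Some restriction on $\delta$ in Theorem 7 is necessary, because the middle term of (6) cannot be removed.

**Theorem 8.** *Fix $d$ and $\beta$. For all feature sizes and every $\delta$, the sample complexity of interactive independence testing is*
$$\Theta\Big(\frac{T\sqrt{L_0}+L_0}{\alpha^2\epsilon^2}+\frac{\sqrt{T_2}\,L_0}{\alpha\epsilon^2}\Big),$$
*with constants depending only on $d$ and $\beta$.*

For example, on $[k]\times[k]$ with constant $\alpha$ and $\delta\to0$, independence costs $\Theta(\sqrt k)$ times as much as identity.

*Proof.* *Upper bound.* The decomposition in Claim 3 leaves $d-1$ pair tests, each with $b\le T_2$. So we may consider one pair. If $L_0\le a^2$, the last term of (6) is at most $T\sqrt{L_0}/\alpha^2$, and we are done.

Otherwise we first shrink $B$, in the manner of domain compression [ACHST20]. Split $B$ into $b'=\min\{b,\lceil\sqrt{L_0}/a\rceil\}$ blocks $B_j$, each of size at most $2b/b'$. Draw public signs $\sigma(y)$, and replace $y\in B_j$ by $(j,\sigma(y))$. Independence is preserved. The new deviation matrix $\Delta'$ satisfies
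$$\|\Delta'\|_1\ge V:=\sum_{x,j}\Big|\sum_{y\in B_j}\sigma(y)\Delta(x,y)\Big|.$$
Let $V_0=\sum_{x,j}\big(\sum_{y\in B_j}\Delta(x,y)^2\big)^{1/2}$, so that $V_0\ge\|\Delta\|_1\sqrt{b'/(2b)}$. We have $\mathrm EV\ge V_0/\sqrt3$, and $\mathrm EV^2\le V_0^2$ by Minkowski's inequality. By Paley–Zygmund, $V\ge V_0/(2\sqrt3)$ with probability at least $1/12$. Under the alternative, this event gives $\|\Delta'\|_1\ge2\alpha'$, where $\alpha'=\frac\alpha5\sqrt{b'/b}$.

Apply (6) to the new instance, with distance $\alpha'$ and power $2/3$. Its domain size is $T'=2ab'$, and its smaller side is at most $2b'$. We have
$$\frac{T'}{\alpha'^2}=O\Big(\frac T{\alpha^2}\Big),\qquad\frac{L_0}{\alpha'^2}=O\Big(\frac{L_0+T\sqrt{L_0}}{\alpha^2}\Big),\qquad\frac{\sqrt{b'}}{\alpha'}=O\Big(\frac{\sqrt b}\alpha\Big).$$
Since $b'\le2\sqrt{L_0}/a$, the last term of (6) is at most a constant times
$$\Big(\frac{TL_0^{5/4}}{\sqrt a\,\alpha^2}\Big)^{2/3}=\Big(\frac{T\sqrt{L_0}}{\alpha^2}\Big)^{1/3}\Big(\frac{\sqrt b\,L_0}\alpha\Big)^{2/3}\le\frac{T\sqrt{L_0}}{\alpha^2}+\frac{\sqrt b\,L_0}\alpha.$$
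This gives a test of the claimed cost with power at least $1/18$. Repeat it $O(L_1)=O(1)$ times with fresh signs, divide $\delta$ among the repetitions, and reject if any of them rejects.

*Lower bound.* We construct one far distribution that is a mixture of product distributions, in such a way that every bounded query varies little over the mixture. By Theorem 6, only the last term needs proof, and we may assume $T_2\ge4$.

Choose $k\ge1$ with $4^k\le T_2<4^{k+1}$. Embed $\mathbb F_2^k\times\mathbb F_2^k$ in each of the first two features, and hold the other features constant. For a matrix $M\in\mathbb F_2^{k\times k}$, let $A_M$ be the law of $(v,Mv)$ and $B_M$ the law of $(w,M^{\mathsf T}w)$, where $v,w$ are uniform in $\mathbb F_2^k$. Let $\bar A,\bar B$ be their averages over a uniform $M$. With $\lambda=\sqrt{24\alpha}\le1$, define
$$q_M=\big((1-\lambda)\bar A+\lambda A_M\big)\otimes\big((1-\lambda)\bar B+\lambda B_M\big),$$
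$$p=\mathrm E_Mq_M=(1-\lambda^2)\,\bar A\otimes\bar B+\lambda^2\,\mathrm E_M[A_M\otimes B_M].$$
Each $q_M$ is null, and the marginals of $p$ are $\bar A$ and $\bar B$.

Consider the set of types $((v,v'),(w,w'))$ with $w^{\mathsf T}v'+v^{\mathsf T}w'=1$. It has probability $0$ under every $A_M\otimes B_M$, and probability $\frac12(1-2^{-k})^2\ge\frac18$ under $\bar A\otimes\bar B$. Thus $d_{\rm TV}(p,\bar A\otimes\bar B)\ge\lambda^2/8=3\alpha$, and $p$ is $\alpha$-far by (1).

For $g\in[0,2\epsilon]^{\mathcal X}$, the quantity $\langle g,q_M\rangle$ equals a constant plus $\langle f,A_M\otimes B_M\rangle$, where
$$f(x,y)=\lambda(1-\lambda)\big(\mathrm E_{\bar B}\,g(x,\cdot)+\mathrm E_{\bar A}\,g(\cdot,y)\big)+\lambda^2g(x,y).$$
As $|f|\le4\lambda\epsilon$, Proposition 10 (Appendix A) gives ${\rm Var}_M\langle g,q_M\rangle\le C\alpha\epsilon^2/\sqrt{T_2}$. The law $P_p$ does not depend on $M$. So (2) and Lemma 2 give
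$$\frac{L_0}{12}\le\mathrm E_M{\rm KL}(P_p\|P_{q_M})\le\sum_i\mathrm E_{P_p}{\rm Var}_M\langle g_i,q_M\rangle\le\frac{Cn\alpha\epsilon^2}{\sqrt{T_2}}.\qquad∎$$

**Open Problems.** Does the bound of Theorem 8 hold uniformly in $\beta$ once $TL_1/(\alpha\epsilon)^2$ is added to it? What replaces $\sqrt{T_2}$ when $d$ grows? Two rounds are necessary for Theorem 7 by (5), but we do not know whether they suffice. We have also not treated $\epsilon>1$.

## A Additional Claims

**Proposition 9.** *Let $Y=n^{-1/2}\sum_{i=1}^n\xi_i$, where the $\xi_i$ are independent signs with means in $\{0,\pm\gamma\}$. Let $\mu=\mathrm EY$ and $\lambda=1/100$. For every real $t$,*
$$\ln\mathrm Ee^{-\lambda t\psi(Y)}\le\lambda\Big(-\frac{\min\{t^2,|t|\}}{200}+3(t-\mu)^2\Big).$$

*Proof.* We first show that, for $\mu\ge0$,
$$\tfrac16\min\{\mu,1\}\le\mathrm E\psi(Y)\le\mu/4.\tag{7}$$
Let $k$ be the number of signs of mean $\gamma$ minus the number of mean $-\gamma$, so that $\mu=k\gamma/\sqrt n$. Choose $k$ signs of mean $\gamma$ and change their mean to $w\gamma$, for $w\in[0,1]$. Let $\Phi(w)$ be the resulting value of $\mathrm E\psi(Y)$. At $w=0$ the sum is symmetric, so $\Phi(0)=0$. This settles $k=0$. For $k\ge1$,
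$$\Phi'(w)=\frac{k\gamma}2\,\mathrm E\big[\psi(R+n^{-1/2})-\psi(R-n^{-1/2})\big],$$
where $R$ is the normalized sum with one chosen sign omitted. The bracket lies in $[0,\frac1{2\sqrt n}]$, so $0\le\Phi'\le\mu/4$. The bracket equals $\frac1{2\sqrt n}$ when $|R|\le3$. If $w\mu\le1$, then $|\mathrm ER|\le1$ and ${\rm Var}\,R\le1$, so $\Pr[|R|\le3]\ge3/4$ and $\Phi'(w)\ge3\mu/16$. Integrating proves (7). By symmetry, $|\mathrm E\psi(Y)|\le|\mu|/4$ for all $\mu$.

By symmetry again, we may assume $t>0$. Hoeffding's lemma gives
$$\ln\mathrm Ee^{-\lambda t\psi(Y)}\le-\lambda t\,\mathrm E\psi(Y)+\lambda^2t^2/2.\tag{8}$$

*Case $|t-\mu|>t/2$.* Here $t<2|t-\mu|$ and $|\mu|<3|t-\mu|$. So the right side of (8) is at most $2\lambda(t-\mu)^2$. The claim follows because $t^2/200\le(t-\mu)^2$.

*Case $|t-\mu|\le t/2$ and $t\le16$.* Here $\min\{\mu,1\}\ge t/16$, so $\mathrm E\psi(Y)\ge t/96$ by (7). The right side of (8) is at most $-\lambda t^2/200$.

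*Case $|t-\mu|\le t/2$ and $t>16$.* Here $\mu-4\ge t/4$, so Hoeffding's inequality gives $\Pr[\psi(Y)<1]\le e^{-t^2/32}$. Hence
$$\mathrm Ee^{-\lambda t\psi(Y)}\le e^{-\lambda t}\big(1+(e^{2\lambda t}-1)e^{-t^2/32}\big)\le e^{-\lambda t}\big(1+2\lambda t\,e^{2\lambda t-t^2/32}\big)\le e^{-\lambda t/2},$$
where the last step uses $e^{2\lambda t-t^2/32}\le1/4$. ∎

**Proposition 10.** *Let $A_M,B_M$ be as in the proof of Theorem 8. If $|f|\le1$, then ${\rm Var}_M\langle f,A_M\otimes B_M\rangle\le8\cdot2^{-k}$.*

*Proof.* Put $f_{v,w}(M)=f((v,Mv),(w,M^{\mathsf T}w))$, so that $\langle f,A_M\otimes B_M\rangle=\mathrm E_{v,w}f_{v,w}(M)$. Expand in the characters $M\mapsto(-1)^{{\rm tr}(K^{\mathsf T}M)}$. The function $f_{v,w}$ depends only on $Mv$ and $M^{\mathsf T}w$. Its Fourier transform is therefore supported on
$$\mathcal K_{v,w}=\{xv^{\mathsf T}+wy^{\mathsf T}:x,y\in\mathbb F_2^k\}.$$

Suppose $K=xv^{\mathsf T}+wy^{\mathsf T}$ is nonzero. Its rank is at most $2$. If $w$ is outside its column space, choose $z$ with $z^{\mathsf T}K=0$ and $z^{\mathsf T}w=1$. Then $y=(z^{\mathsf T}x)v$, so $v$ spans the row space of $K$. Thus $w$ lies in the column space or $v$ lies in the row space, and each space has at most four elements. It follows that $\Pr_{v,w}[K\in\mathcal K_{v,w}]\le8\cdot2^{-k}$ for every $K\ne0$.

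By Cauchy–Schwarz and Parseval, the variance is
$$\sum_{K\ne0}\big(\mathrm E_{v,w}\hat f_{v,w}(K)\big)^2\le8\cdot2^{-k}\,\mathrm E_{v,w}\sum_K\hat f_{v,w}(K)^2\le8\cdot2^{-k}.\qquad∎$$

## B Missing Proofs

**The private-coin lower bound of Theorem 4.** We must show that $S=\Omega(\sqrt{TL})$. Following [ACT20], we perturb $u$ in directions that the scheme measures poorly. A second-moment bound then handles $L_0$. To handle $L_1$ we let the size of the perturbation be a complex number. Complex interpolation has been used for other minimax problems, for example in [PSW17].

*The directions.* Put $\bar h_i=h_i/(1+\langle g_i,u\rangle)$. The likelihood ratio of the $i$th signal under $p_z$, relative to $u$, is $1+\langle\bar h_i,z\rangle$. Under $P_u$ the $\bar h_i$ are independent and have mean zero, and $\|\bar h_i\|_\infty\le4\epsilon/T$.

Let $H_i=\mathrm E_{P_u}\bar h_i\bar h_i^{\mathsf T}$ and $H=\sum_iH_i$. Then ${\rm tr}\,H\le16nm\epsilon^2/T^2$. So the eigenvectors of $H$ with eigenvalue at most $\Lambda=32n\epsilon^2/T^2$ span a subspace $\mathcal E\subseteq\mathbb R^m$ of dimension at least $m/2$.

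*The prior.* Let $\zeta$ be standard Gaussian on $\mathcal E$, and let $\pi_0$ be its law conditioned on $\|\zeta\|_\infty\le1$. Completing the square and applying Anderson's inequality gives
$$\mathrm E_{\pi_0}e^{\langle w,\zeta\rangle}\le e^{\|w\|^2/2}\quad\text{for all }w\in\mathcal E.\tag{9}$$
Each coordinate of $\zeta$ has variance at most $1$, so $\Pr[\|\zeta\|_\infty\le1]\ge2^{-m}$ by Šidák's inequality. For a small enough constant $c_0$,
$$\Pr[\|\zeta\|^2\le c_0m]\le e^m\,\mathrm Ee^{-\|\zeta\|^2/c_0}\le e^m(1+2/c_0)^{-m/4}\le40^{-m}.$$
On the cube we have $\|\zeta\|_1\ge\|\zeta\|^2$. Hence the event $\|\zeta\|_1\ge c_0m$ has $\pi_0$-probability at least $19/20$. Let $\pi$ be $\pi_0$ conditioned on this event.

Put $\rho=30\alpha/c_0$, and assume $\alpha$ is small enough that $\rho\le1/4$. Then $p_{t\rho\zeta}$ is $\alpha$-far for every $t\in[\frac12,1]$ and every $\zeta$ in the support of $\pi$.

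*The second moment.* For complex $t$ with $|t|\le2$, define
$$W_t(\tau)=\mathrm E_{\zeta\sim\pi}\prod_i\big(1+t\rho\langle\bar h_i,\zeta\rangle\big).$$
For $t\in[0,1]$, this is the likelihood ratio of $\mathrm E_\pi P_{p_{t\rho\zeta}}$ relative to $P_u$. By independence,
$$\mathrm E_{P_u}|W_t|^2=\mathrm E_{\zeta,\zeta'\sim\pi}\prod_i\big(1+|t|^2\rho^2\zeta^{\mathsf T}H_i\zeta'\big).$$
Every factor is nonnegative, because $|\langle\bar h_i,\zeta\rangle|\le2$ and $|t|\rho\le\frac12$. Bound each factor using $1+x\le e^x$, and replace $\pi$ by $\pi_0$ at the cost of a factor $(20/19)^2\le10/9$. Then apply (9) with $w=|t|^2\rho^2H\zeta'$, noting that $\|H\zeta'\|\le\Lambda\sqrt m$. This gives
$$\mathrm E_{P_u}|W_t|^2\le\tfrac{10}9e^J,\qquad J=8\rho^4\Lambda^2m=O(S^2/T).$$

*The two errors.* Let $\varphi(\tau)$ be the probability that the tester accepts on transcript $\tau$. By Cauchy–Schwarz,
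$$\tfrac49\le\big(\mathrm E_{P_u}[(1-\varphi)W_1]\big)^2\le\tfrac{10}9\delta e^J.$$
Thus $J\ge L_0-\ln\frac52\ge L_0/7$, and in particular $J\ge1/7$.

Next, $f(t)=\mathrm E_{P_u}[\varphi W_t]$ is a polynomial in $t$. It satisfies $f(0)\ge2/3$, $|f|\le\beta$ on $[\frac12,1]$, and $|f|\le2e^{J/2}$ on $|t|=2$. The two-constants theorem gives $\omega L_1\le\ln3+J/2=O(J)$.

Hence $L=O(J)=O(S^2/T)$, as required. ∎
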